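# Exact and Near-Threshold Link Selection for Two-hop Systems with Finite Relay Buffers and Multi-rate Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** A half-duplex relay with a finite buffer must decide in every slot whether to receive or to transmit. Zhou, Cui and Tao proved that a queue-length threshold maximizes throughput when the two links are independent i.i.d. on/off channels. We study the same problem under multi-rate finite-state Markov fading.

Suppose that all channel transitions have positive probability, and that the rates available while one link is in outage have the same greatest common divisor (gcd) as all the rates. We prove that an optimal policy then follows a threshold rule outside a window whose width does not depend on the buffer size. The position of the window depends on the channel state only through the ratio of the two rates. The proof replaces supermodularity by a Harnack inequality for the marginal value of a packet.

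If the two rates have the same sum in all states in which both links are connected, an exact threshold policy is optimal for every irreducible Markov channel. This condition is also necessary for such a guarantee, provided that each link can be in outage alone and the rates available during outages have gcd one. Finally, for the original on/off model, one explicit scalar equation confines an optimal threshold to fewer than $3(R_s+R_r)$ consecutive values, where $R_s$ and $R_r$ are the link rates.

## I. Introduction

A buffer lets a relay receive when its incoming link is good and transmit when its outgoing link is good. In practice the buffer is finite, adaptive modulation gives each link several rates, and fading is correlated over time. A scheduler has to account for these features together.

Consider a source (S) that reaches a destination (D) through a half-duplex relay (R). When both links are connected, receiving protects R against an empty buffer, while transmitting protects it against a full one. One therefore expects R to receive below some queue length and to transmit above it. However, a slot cannot be split between the links. The value of the buffer content need not be concave, and the expected rule can fail.

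For an infinite buffer, throughput-optimal link selection is known for adaptive rates [2], fixed and mixed rates [3], and discrete rates [4]. The rule in [2] compares the ratio of the two current rates with a constant. For a finite buffer and correlated fading, a power minimization problem is formulated in [5] as a constrained Markov decision process (MDP).

Structural results usually rest on a concavity property that value iteration preserves. The closest work is that of Zhou, Cui and Tao [1]. For independent i.i.d. on/off links with rates $R_s$ and $R_r$, they show that the marginal value of a packet does not increase over a distance $R_s+R_r$. They deduce that a threshold policy is optimal [1, Theorem 2]. They compute the threshold in cubic time and give it in closed form for symmetric links. Their argument uses the fact that the two possible decisions always lead to queue lengths the same distance apart, before truncation. With several rates this is no longer true, and we know of no extension of their theorem to that case.

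Similar questions arise in inventory control. Threshold policies are optimal for all-or-nothing ordering with a fixed capacity [6]. With a setup cost and a capacity limit, the optimal policy is regular outside a bounded "X–Y band" [7], [8]. Our main theorem resembles the latter statement. Those results concern a single capacity and use generalized convexity, whereas the step sizes here change randomly from slot to slot.

In this paper, we prove the following.

1. Under a mixing condition (Assumption 2), an optimal policy is a threshold rule outside a window whose width is independent of the buffer size (Theorem 2(i)). This covers every i.i.d. channel with independent links, finitely many integer rates and positive outage probabilities.
2. If the sum of the two rates is constant over the states in which both are positive, an exact threshold policy is optimal for every irreducible Markov channel (Theorem 2(ii)). This contains [1, Theorem 2].
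3. For rate alphabets with outages of both kinds, whose rates during outages have gcd one, the constant-sum condition is necessary for that guarantee (Theorem 3). Even for independent i.i.d. links with rates $\{0,1,3\}$, no window width works for all distributions (Theorem 4).
4. In the model of [1], an optimal threshold lies within a buffer-independent distance of the root of an explicit equation (Theorem 5).

Item 2 adapts the induction of [1]. Item 1 needs a different idea: the marginal value is a harmonic function of an auxiliary random walk. We analyze it with a maximum principle and a Harnack inequality, which are standard tools for difference equations [9]. Item 4 uses an exponential test function in the manner of Kingman [10].

*Notations:* $x^+=\max\{x,0\}$, $\bar p=1-p$, and $\mathbf 1(\cdot)$ is the indicator function.

## II. System Model

Time is slotted, there is no direct S-D link, and at most one of the S-R and R-D links is used in each slot.

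### A. Physical Layer Model

The channel state $G_t$ takes values in a finite set $\mathcal G$. In state $c$, the S-R link can carry $a_c$ packets and the R-D link can carry $b_c$ packets. These are nonnegative integers, the largest of which is $M\ge1$. The *rate alphabet* is $\mathcal A=\{(a_c,b_c):c\in\mathcal G\}$. Several states may share a rate pair.

**Assumption 1 (Markov Fading).** $\{G_t\}$ is an irreducible Markov chain with transition matrix $P$, unaffected by the control.

Assumption 1 holds throughout. We call $c$ a *one-link state* if exactly one of $a_c,b_c$ is positive, so there are two kinds of one-link state. We call $c$ a *contention state* if both are positive, and then put
$$\lambda_c=\frac{b_c}{a_c+b_c}.$$
The alphabet is *constant-sum* if $a_c+b_c$ has the same value $K$ in all contention states.

The next assumption is used only where stated.

**Assumption 2 (Mixing).** (i) $P(c,c')\ge\varepsilon>0$ for all $c,c'$. (ii) One-link states exist, and their rates have the same gcd $g$ as all the rates.

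Suppose the links are independent and each has an outage probability strictly between zero and one. Then every positive rate occurs in a one-link state, so (ii) holds. Condition (i) holds for every i.i.d. channel once states of probability zero are removed.

### B. Queueing Model

S is always backlogged, and R can store $N\ge1$ packets. Let $Q_t\in\{0,\dots,N\}$ be the relay queue length at the start of slot $t$. In state $(Q,c)$, either S sends at most $\min\{a_c,N-Q\}$ packets to R, or R delivers at most $\min\{b_c,Q\}$ packets to D. Let $r_t$ be the number delivered in slot $t$.

## III. Problem Formulation

### A. Control Policy

A policy chooses the link and the number of packets from the current state and the past, possibly at random.

**Definition 1 (Stationary and Threshold Policies).** A *stationary policy* uses the connected link in one-link states, selects the link as a function of $(Q,c)$ in contention states, and always sends as many packets as allowed. It has a *switch* at $(Q,c)$ if its selections at $(Q,c)$ and $(Q+1,c)$ differ. It is a *threshold policy* if, in each contention state $c$, it selects the R-D link exactly when $Q>Q_{th}(c)$, for some integer $Q_{th}(c)$.

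### B. MDP Formulation

**Problem 1 (Throughput Maximization).** Maximize
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[r_t]$$
over all policies.

The model of [1] is the case of independent i.i.d. links with $\mathcal A=\{0,R_s\}\times\{0,R_r\}$.

## IV. Structure of Optimal Policy

We first write the Bellman equation in a form that absorbs both ends of the buffer. We then study the increments of its solution.

### A. Optimality Equation

We extend every function $V$ on $\{0,\dots,N\}\times\mathcal G$ to $\mathbb Z\times\mathcal G$ by
$$V(Q,c)=V(0,c)+Q\quad(Q<0),\qquad V(Q,c)=V(N,c)\quad(Q>N).\tag{1}$$
Define
$$d(j,c)=V(j+1,c)-V(j,c),$$
$$H(Q,c)=\max\{V(Q+a_c,c),\ b_c+V(Q-b_c,c)\}.$$
The first term in the maximum exceeds the second by
$$\Delta(Q,c)=\sum_{j=Q-b_c}^{Q+a_c-1}d(j,c)-b_c.\tag{2}$$

**Theorem 1 (Bellman Equation).** There exist $\theta$ and $V$, with $0\le d\le1$, such that
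$$\theta+V(Q,c)=\sum_{c'}P(c,c')H(Q,c'),\qquad 0\le Q\le N,\ c\in\mathcal G.\tag{3}$$
For any such solution, $\theta$ is the optimal value of Problem 1. A stationary policy is optimal if, in contention states, it selects S-R when $\Delta>0$ and R-D when $\Delta<0$.

*Proof:* See Appendix A.

From now on, $V$ is the solution constructed in Appendix A.

### B. Threshold Structure under Multi-rate Fading

**Lemma 1 (Properties of Marginal Value).**

1. $0\le d\le 1$, with $d(j,c)=1$ for $j<0$ and $d(j,c)=0$ for $j\ge N$.
2. There are weights $w(j,c)\in[0,1]$ such that, for $0\le j<N$,
$$d(j,c)=\sum_{c'}P(c,c')\big[w(j,c')\,d(j+a_{c'},c')+(1-w(j,c'))\,d(j-b_{c'},c')\big].\tag{4}$$
In a one-link state $c$, $w(j,c)=1$ if $a_c>0$, and $w(j,c)=0$ if $b_c>0$.
3. If $\mathcal A$ is constant-sum, then $d(j+K,c)\le d(j,c)$ for all $j$ and $c$.

*Proof:* See Appendix B.

**Remark 1 (Interpretation of Lemma 1).** Properties 1 and 3 extend [1, Lemma 1]. Property 2 says that $d$ is harmonic for a random walk stopped on leaving the buffer. The steps of this walk in contention states depend on $V$ and are unknown. Its steps in one-link states are known, and these suffice for the next lemma.

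Let $W=6M$ if one-link states of both kinds exist, and $W=M^2+4M$ otherwise. Put
$$B_0=2W\lceil\varepsilon^{-W}\rceil,\qquad B=B_0+2M.$$
Neither constant depends on $N$.

**Lemma 2 (Concavity at Large Distances).** Under Assumption 2, if $y-x\ge B_0$ and $y\equiv x\pmod g$, then
$$d(y,c')\le d(x,c)\qquad\text{for all }c,c'\in\mathcal G.$$

*Proof:* See Appendix C.

These two lemmas give the main result.

**Theorem 2 (Threshold Structure of Optimal Policy).**

(i) Let Assumption 2 hold. For every $N$ there is a nonincreasing function $\tau:(0,1)\to\mathbb Z_{\ge0}$ such that, in every contention state $c$,
$$\Delta(Q,c)\ge0\quad\text{if }0\le Q<\tau(\lambda_c),\qquad\quad \Delta(Q,c)<0\quad\text{if }Q\ge\tau(\lambda_c)+B.$$
Hence some optimal stationary policy selects S-R below $\tau(\lambda_c)$ and selects R-D from $\tau(\lambda_c)+B$ on.

(ii) If $\mathcal A$ is constant-sum, then a threshold policy is optimal for every $N$. Assumption 2 is not needed.

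*Proof:* See Appendix D.

**Remark 2 (Interpretation of Theorem 2).** By (i), an optimal policy is specified by one integer and $B$ bits per contention state, however large the buffer is. Outside the window, the decision uses only $Q$ and the ratio $b_c/a_c$, even though $c$ also carries information about future fading. This is a finite-buffer counterpart of the ratio rule in [2].

Every on/off alphabet is constant-sum. Thus (ii) removes from [1, Theorem 2] both independence over time and independence between the links. It also allows several contention pairs and arbitrary rates in one-link states.

## V. Limits of the Threshold Structure

We now show that the constant-sum condition cannot be weakened, and that the window width must depend on the channel statistics.

**Theorem 3 (Necessity of Constant Sum).** Let $\mathcal A$ contain one-link pairs of both kinds, and let the rates of its one-link pairs have gcd one. Then a threshold policy is optimal for every $N$ and every channel with alphabet $\mathcal A$ if and only if $\mathcal A$ is constant-sum.

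More precisely, suppose $\mathcal A$ is not constant-sum and $N\ge7M$. Then there is a channel with alphabet $\mathcal A$ and positive transition matrix, depending on $N$, for which every optimal stationary policy has at least $\lfloor (N-3M)/(2M)\rfloor$ switches in one contention state.

*Proof:* See Appendix E.

Among alphabets that are products of two rate sets, each containing zero and a positive rate, only the on/off alphabets are constant-sum. The channels in Theorem 3 have memory, but the failure also occurs without it.

**Theorem 4 (An i.i.d. Example).** Let the links be independent and i.i.d., each with rates $0,1,3$ having probabilities $\frac12,\eta,\frac12-\eta$. Let $N=3n$ with $n\ge5$ odd. For all sufficiently small $\eta>0$, depending on $n$, every optimal stationary policy acts as follows when both rates equal one. For each $2\le i\le n-3$, it selects R-D at $Q=3i+1$ and S-R at $Q=3i+2$.

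*Proof:* See Appendix F.

These channels satisfy Assumption 2 with $M=3$. Therefore $B$ in Theorem 2(i) cannot be replaced by a function of the rates alone.

## VI. Optimal Threshold for the On/Off Case

We return to the model of [1], in which the links are connected with probabilities $p_s,p_r\in(0,1)$.

For positive $a,b,u,v$, put $m=ua-vb$. If $m\ne0$, let $\kappa$ be the nonzero real root of
$$ue^{-\kappa a}+ve^{\kappa b}=u+v.$$
By convexity, $\kappa$ is unique and has the sign of $m$. For $x>0$, define
$$\ell(x)=\frac{a}{a+b}\times\begin{cases}\dfrac{m}{e^{\kappa x}-1},&m\ne0,\\[2ex]\dfrac{(u+v)ab}{2x},&m=0.\end{cases}\tag{5}$$
Set $\ell(x)=\infty$ for $x\le0$.

Let $\ell_s$ be this function for $(a,b,u,v)=(R_s,R_r,p_s,\bar p_sp_r)$, and let $\ell_r$ be the one for $(R_r,R_s,p_r,p_s\bar p_r)$. Both decrease strictly and continuously from $\infty$ on $(0,\infty)$. Hence
$$\ell_s(x^*)=\ell_r(N-x^*)\tag{6}$$
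has a unique solution $x^*\in(0,N)$.

**Theorem 5 (Location of Optimal Threshold).** For all positive integers $R_s,R_r,N$ and all $p_s,p_r\in(0,1)$, there is an optimal threshold $Q^*$ with
$$x^*-2R_s-R_r<Q^*<x^*+R_s+2R_r-1.$$

*Proof:* See Appendix G.

**Remark 3 (Interpretation of Theorem 5).** Equation (6) balances the loss caused by an empty buffer against the loss caused by a full one. It leaves fewer than $3(R_s+R_r)$ candidates, whereas the search in [1] examines every recurrent queue length.

For example, take $N=14$ and $p_s=p_r=\frac12$. The rate pairs $(2,1)$, $(1,1)$ and $(1,2)$ give $x^*\approx3.1$, $x^*=7$ and $x^*\approx10.9$. The three thresholds reported for these settings in [1, Section VII-A] are $3$, $7$ and $12$.

## VII. Conclusion

Under Assumption 2, multi-rate Markov fading disturbs the threshold rule only within a window of buffer-independent width. For constant-sum alphabets the rule is exact, and among the alphabets of Theorem 3 no others have this property for all channels. For the on/off model of [1], equation (6) locates an optimal threshold up to an error depending only on the rates.

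The constant $B$ is large, and we do not claim that its dependence on $\varepsilon$ and $M$ is optimal. We also leave open whether a bounded window exists for every fixed irreducible channel without Assumption 2.

## Appendix A: Proof of Theorem 1

We use the standard vanishing-discount method [11]. Put $h(j,c)=H(j+1,c)-H(j,c)$. An increment of the maximum of two functions lies between their increments, so
$$h(j,c)\ \text{ lies between }\ d(j+a_c,c)\ \text{ and }\ d(j-b_c,c).\tag{7}$$

Let $\mathcal TV$ denote the right side of (3), and take $\frac12\le\beta<1$. The map $V\mapsto\beta\mathcal TV$ is a contraction on functions on $\{0,\dots,N\}\times\mathcal G$. By (1) and (7), it preserves $0\le d\le1$. Iterating from zero gives a fixed point $V_\beta$ with this property and with $0\le V_\beta(0,c)\le M/(1-\beta)$.

Let $v_\beta=\min_cV_\beta(0,c)$ and $e(c)=V_\beta(0,c)-v_\beta\ge0$. Since $H(0,c')\ge V_\beta(0,c')$,
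$$\beta P(c,c')e(c')\le e(c)+(1-\beta)v_\beta\le e(c)+M.$$
Starting from a state with $e=0$ and using irreducibility, we see that $e$ is bounded uniformly in $\beta$. Thus $V_\beta-v_\beta$ and $(1-\beta)v_\beta$ converge along a sequence $\beta\to1$. Their limits $V$ and $\theta$ satisfy (3).

Now take any solution of (3) with $0\le d\le1$. Both $V(Q+u,c)$ and $u+V(Q-u,c)$ are nondecreasing in $u$. By (1), $H(Q,c)$ is therefore the maximum, over all feasible actions, of the reward plus the value of the next queue length. Hence, under any policy,
$$\rho_t:=H(Q_t,G_t)-r_t-V(Q_{t+1},G_t)\ge0.$$
By (3), $\mathbb EH(Q_t,G_t)=\theta+\mathbb EV(Q_t,G_{t-1})$ for $t\ge2$. Summing gives
$$\frac1T\sum_{t\le T}\mathbb E r_t=\theta-\frac1T\sum_{t\le T}\mathbb E\rho_t+O(1/T).\tag{8}$$
Under a stationary policy, $\rho_t=|\Delta(Q_t,G_t)|$ when the selection disagrees with the sign of $\Delta$, and $\rho_t=0$ otherwise. The theorem follows. ∎

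## Appendix B: Proof of Lemma 1

Property 1 follows from Theorem 1 and (1).

Taking differences in (3) gives, for $0\le j<N$,
$$d(j,c)=\sum_{c'}P(c,c')h(j,c'),\qquad h(j,c)=d(j-b_c,c)+\Delta(j+1,c)^+-\Delta(j,c)^+.\tag{9}$$
Together with (7), this gives (4). If $b_c=0$, then $\Delta(\cdot,c)\ge0$ and $h(j,c)=d(j+a_c,c)$. If $a_c=0$, then $\Delta(\cdot,c)\le0$ and $h(j,c)=d(j-b_c,c)$. This proves Property 2.

Property 3 holds for the extension of the zero function and is closed under limits. It remains to show that $\beta\mathcal T$ preserves it. Suppose it holds for $V$. In a contention state, (7) gives
$$h(j+K,c)\le d(j+K-b_c,c)=d(j+a_c,c)\le h(j,c).$$
In any other state, $h(\cdot,c)$ is a shift of $d(\cdot,c)$, so again $h(j+K,c)\le h(j,c)$. Averaging and multiplying by $\beta$ proves the property when $0\le j$ and $j+K<N$. In the remaining cases it follows from the boundary values and $0\le d\le1$. ∎

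## Appendix C: Proof of Lemma 2

We use only Properties 1 and 2 of Lemma 1. In a one-link state $c$, call $a_c-b_c$ a *forced step*.

**Step 1: Reductions.** On each residue class modulo $g$, (4) is an equation of the same form with all rates divided by $g$. The constant $B_0$ for the divided rates is at most $1/g$ times the original one. We may therefore assume $g=1$.

Replacing $d(j,c)$ by $1-d(N-1-j,c)$ exchanges the two links and preserves the claim. We may therefore also assume that there is a positive forced step $a$.

**Step 2: Paths of forced steps.** We need the following fact.

(F) *Let $J$ be an interval of at least $2M$ integers and let $j,j'\in J$. If $j'-j$ is a sum of forced steps, then a path of fewer than $|J|$ forced steps leads from $j$ to $j'$ inside $J$.*

To see this, order the summands as follows. While both signs remain, take a positive step from the lowest $M$ points of $J$ and a negative step from any other point. This keeps the path in $J$. Once only one sign remains, the path moves monotonically to $j'$. Deleting loops gives the bound on its length.

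Next, every integer $n>W-4M$ is a sum of forced steps. If both signs occur, these sums form a subgroup of $\mathbb Z$, which is all of $\mathbb Z$ because the gcd is one. Otherwise $n>M^2$. The forced steps generate $\mathbb Z/a\mathbb Z$, so some sum of at most $a-1$ of them is congruent to $n$ modulo $a$. This sum is less than $n$, and we complete it with copies of $a$. In both cases $n\ge2M$.

**Step 3: Harnack inequality.** Let $0\le j<j'<N$ with $W-4M<j'-j<W$. Let $F$ satisfy (4), with the same weights, and be nonnegative on $[j-M,j'+M]\times\mathcal G$. We claim that
$$F(j,c)\ge\delta F(j',c')\quad\text{for all }c,c',\qquad\text{where }\delta=\varepsilon^W.\tag{10}$$

By Step 2, a path of at most $W-1$ forced steps leads from $j$ to $j'$ within $[j,j']$. At each step, keep only the corresponding term of (4). This gives $F(j,c)\ge\varepsilon^{W-1}F(j',c'')$ for some $c''$. The bracketed terms of (4) at $j'$ are nonnegative and do not depend on the starting channel state. Since $P(c'',\cdot)\ge\varepsilon P(c',\cdot)$, we get $F(j',c'')\ge\varepsilon F(j',c')$. This proves (10).

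**Step 4: Maximum principle.** Fix $\lambda\in(0,1)$ and put $f=d-\lambda$. Define
$$A(z)=\max_{j\ge z,\ c}f(j,c),\qquad Z(z)=\max_{j\le z,\ c}\big(-f(j,c)\big).$$
Then $A$ is nonincreasing and $Z$ is nondecreasing. For every $J=[z,z+M-1]\subseteq[0,N-1]$,
$$\max_{J\times\mathcal G}f=A(z),\qquad \max_{J\times\mathcal G}(-f)=Z(z+M-1).\tag{11}$$

Indeed, start the walk defined by (4) to the right of $J$, and stop it on entering $J$ or $[N,\infty)$. It cannot jump over $J$. It stops almost surely, because from any state a run of $N$ steps $+a$ has probability at least $\varepsilon^N$. So the initial value of $f$ is an average of values on $J\times\mathcal G$ and the value $-\lambda$, which is the minimum of $f$. This proves the first identity. The second follows in the same way, by starting to the left of $J$ and stopping in $J$ or $(-\infty,-1]$.

**Step 5: Conclusion.** Suppose $y-x\ge B_0$ and $d(x,c)<d(y,c')$. Choose $\lambda$ strictly between these two values. The boundary values of $d$ force $0\le x<y<N$. Moreover, $A>0$ and $Z>0$ throughout $[x,y]$.

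Let $r=\lceil1/\delta\rceil$ and $z_k=x+kW$ for $0\le k\le2r$, so that $z_{2r}\le y$. Write $A_k=A(z_k)$ and $Z_k=Z(z_k)$. For $k<2r$, consider
$$I=[z_k+M,\ z_k+2M-1],\qquad I'=[z_{k+1}-2M,\ z_{k+1}-M-1].$$
Any $j\in I$ and $j'\in I'$ satisfy the distance condition of Step 3, and $[j-M,j'+M]\subseteq[z_k,z_{k+1}]$. By (11), each of $I\times\mathcal G$ and $I'\times\mathcal G$ contains a point where $f\ge A_{k+1}$ and a point where $f\le-Z_k$.

The function $A_k-f$ satisfies (4) and is nonnegative for $j\ge z_k$. Apply (10) to it, from a point over $I$ with $f\ge A_{k+1}$ to a point over $I'$ with $f\le-Z_k$. This gives
$$A_k-A_{k+1}\ge\delta(A_k+Z_k)\ge\delta Z_k.\tag{12}$$
The function $Z_{k+1}+f$ is nonnegative for $j\le z_{k+1}$. Apply (10) to it, from a point over $I$ with $f\le-Z_k$ to a point over $I'$ with $f\ge A_{k+1}$. This gives
$$Z_{k+1}-Z_k\ge\delta(Z_{k+1}+A_{k+1})\ge\delta A_{k+1}.\tag{13}$$

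Sum (12) over $r\le k<2r$ and (13) over $0\le k<r$. By monotonicity,
$$A_r>A_r-A_{2r}\ge r\delta Z_r\ge Z_r,\qquad Z_r>Z_r-Z_0\ge r\delta A_r\ge A_r.$$
This is a contradiction. ∎

## Appendix D: Proof of Theorem 2

(i) We may assume that contention states exist. For such a state $c$ and any integer $Q$, let $D(Q,c)$ be the average of $d(j,c)$ over $Q-b_c\le j<Q+a_c$. By (2),
$$\Delta(Q,c)=(a_c+b_c)\big(D(Q,c)-\lambda_c\big).$$

Since $g$ divides $a_c+b_c$, each residue class modulo $g$ has weight $1/g$ in this average. If $Q'-Q\ge B$, every index in the average $D(Q',c')$ exceeds every index in $D(Q,c)$ by at least $B_0$. Applying Lemma 2 in each residue class gives
$$D(Q',c')\le D(Q,c)\tag{14}$$
for all contention states $c,c'$.

Let $\tau(\lambda)$ be the least $Q\ge0$ such that $D(Q,c)<\lambda$ for some contention state $c$. It is finite because $D=0$ for $Q\ge N+M$, and it is nonincreasing in $\lambda$. If $0\le Q<\tau(\lambda_c)$, then $D(Q,c)\ge\lambda_c$ by definition. If $Q\ge\tau(\lambda_c)+B$, then $D(Q,c)<\lambda_c$ by (14). Theorem 1 now gives the stated policy.

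(ii) By (2) and Property 3 of Lemma 1,
$$\Delta(Q+1,c)-\Delta(Q,c)=d(Q+a_c,c)-d(Q-b_c,c)\le0$$
in every contention state. Selecting R-D exactly when $\Delta<0$ is thus a threshold policy, and it is optimal by Theorem 1. ∎

## Appendix E: Proof of Theorem 3

Sufficiency is Theorem 2(ii). For necessity we use two observations, which are also needed in Appendix F.

(a) Suppose $P$ is positive, the forced steps have both signs and gcd one, and $N\ge2M$. By (F), the chain $(Q_t,G_t)$ is irreducible under every stationary policy. By (8), every optimal stationary policy then follows the sign of $\Delta$ wherever $\Delta\ne0$.

(b) By (2), the system (9) involves only $d$ and $P$, and it is continuous in both. If $P_\eta\to P$, every limit point of the corresponding functions $d_\eta$ therefore satisfies Property 1 of Lemma 1 and solves (9) for $P$.

**Construction.** Choose pairs $(a_0,0)$ and $(0,b_0)$ in $\mathcal A$ with $a_0,b_0>0$. Choose contention pairs $(a,b)$ and $(a',b')$ with $K:=a+b>K':=a'+b'$. Put
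$$n=\Big\lfloor\frac{N-M}{2M}\Big\rfloor\ge3,\qquad k=\Big\lceil\frac{nb}{a_0}\Big\rceil,\qquad m=N-ka_0.$$
Then $m-na\ge0$ and $m+nb\le N$.

Take a state $c_0$ with pair $(a',b')$, and three deterministic paths of further states:

- a *drain path* of $N$ states with pair $(0,b_0)$, leading to $c_0$;
- a *fill path* of $N$ states with pair $(a_0,0)$, leading to $c_0$;
- a *pattern path* of $n$ states with pair $(a,b)$ followed by $k$ states with pair $(a_0,0)$, leading to the start of the drain path.

From $c_0$, enter the pattern path with probability $\gamma$, the drain path with probability $\alpha$, and the fill path otherwise. We choose $\gamma$ and $\alpha$ below. For each unused pair of $\mathcal A$, add a state leading to $c_0$. Call the resulting matrix $P$, and let $d$ be any solution of (9) with Property 1.

**Marginal values.** Along a deterministic transition $c\to c'$, we have $d(j,c)=h(j,c')$ for $0\le j<N$. On this range, therefore:

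- $h=1$ at the start of the drain path;
- $h=0$ at the start of the fill path;
- $h(j)=\mathbf 1(j<m)$ at the first one-link state of the pattern path.

For $0\le i\le n$, define a binary sequence $\phi_i$. It equals $1$ for $j<m-ia$ and $0$ for $j\ge m+ib$. In between, it consists of $i$ copies of the word $0^a1^b$. Each $\phi_i$ has the boundary values of Property 1, and $\phi_i(j+K)\le\phi_i(j)$.

Suppose $d(\cdot,c)=\phi_i$ in a state with pair $(a,b)$. The sequence $\phi_i$ is $K$-periodic on $[m-ia-b,\ m+ib+a-1]$, with $b$ ones per period. Hence $\Delta(Q,c)=0$ for $m-ia\le Q\le m+ib$. Since $\Delta(\cdot,c)$ is nonincreasing, (9) gives
$$h(j,c)=\begin{cases}\phi_i(j+a),&j<m+ib,\\ \phi_i(j-b),&j\ge m+ib.\end{cases}$$
This is $\phi_{i+1}(j)$. Working backwards along the pattern path, we obtain
$$d(j,c_0)=\gamma\phi_n(j)+\alpha,\qquad 0\le j<N.\tag{15}$$

**Sign changes.** Let $\phi$ be the $K$-periodic sequence that agrees with $\phi_n$ on $[m-na,\ m+nb-1]$, and put
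$$\sigma(Q)=\sum_{j=Q-b'}^{Q+a'-1}\phi(j).$$
The least period of $\phi$ is $K>K'$. Since $\sigma(Q+1)-\sigma(Q)=\phi(Q+a')-\phi(Q-b')$, the $K$-periodic function $\sigma$ is not constant. Let $\bar\sigma\in(0,K')$ be the midpoint of its extreme values, and set
$$\gamma=\frac1{K'},\qquad\alpha=\frac{b'-\gamma\bar\sigma}{K'}.$$
Then $\alpha>0$ and $\alpha+\gamma<(b'+1)/K'\le1$, so these are valid probabilities.

By (15), $\Delta(Q,c_0)=\gamma(\sigma(Q)-\bar\sigma)$ for $m-na+b'\le Q\le m+nb-a'$. This range contains $n-1$ disjoint blocks of $K$ consecutive integers. On each block, $\Delta(\cdot,c_0)$ takes both strict signs.

Finally, put $P_\eta(c,c')=(1-\eta)P(c,c')+\eta/|\mathcal G|$. By (b), these strict signs persist for small $\eta>0$. By (a), every optimal stationary policy has at least $n-1\ge2$ switches in state $c_0$. ∎

## Appendix F: Proof of Theorem 4

For an i.i.d. channel, $V$ and $d$ do not depend on $c$. At $\eta=0$, equation (9) reads
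$$3d(j)=d(j+3)+d(j-3)+h(j),\qquad0\le j<N,\tag{16}$$
where $h$ and $\Delta$ refer to the pair $(3,3)$.

**Uniqueness.** Two solutions of (16) with Property 1 give, on summation, two solutions $V,V'$ of (3). They have the same $\theta$ by Theorem 1. Under the policy that maximizes for $V$, the function $V-V'$ is at most its one-step expectation. Its set of maximizers on $\{0,\dots,N\}$ is therefore closed under $Q\mapsto(Q-3)^+$, and so contains $0$. Exchanging $V$ and $V'$ shows that $0$ is also a minimizer. Hence $V-V'$ is constant.

**The solution.** Write $n=2k+1$, $\Lambda=2^{k+1}-1$ and $(\mu_0,\mu_1,\mu_2)=(\frac13,\frac12,\frac23)$. For $r\in\{0,1,2\}$, set
$$d(3i+r)=\begin{cases}\mu_r+(1-\mu_r)(2^{k-i}-1)/\Lambda,&-1\le i\le k,\\ \mu_r-\mu_r(2^{i-k}-1)/\Lambda,&k\le i\le n.\end{cases}$$
This agrees with the boundary values and is nonincreasing in $i$. Thus $\Delta$ is nonincreasing. Direct summation gives
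$$\Delta(3k+1)=\frac1{2\Lambda},\qquad\Delta(3k+2)=-\frac1{2\Lambda}.$$
By (9), $h(j)=d(j+3)$ for $j\le3k$, $h(3k+1)=\frac12$, and $h(j)=d(j-3)$ for $j\ge3k+2$. Substitution now verifies (16).

**Decisions at the pair $(1,1)$.** For $2\le i\le n-3$, the formula gives $|d(3i+r)-\mu_r|<\frac23\cdot\frac18=\frac1{12}$. Hence
$$d(3i)+d(3i+1)<1<d(3i+1)+d(3i+2).$$
By uniqueness and observation (b) of Appendix E, these inequalities persist for small $\eta>0$. For the pair $(1,1)$, the quantity (2) equals $d(Q-1)+d(Q)-1$. Observation (a) completes the proof. ∎

## Appendix G: Proof of Theorem 5

Let $(a,b,u,v)=(R_s,R_r,p_s,\bar p_sp_r)$, $K=a+b$ and $q=u+v$. In the contention state, $\Delta$ is nonincreasing, and $\Delta(0)\ge0\ge\Delta(N)$. So there is an optimal threshold $Q^*\in[0,N-1]$ with $\Delta(Q)\ge0$ for $Q\le Q^*$ and $\Delta(Q)\le0$ for $Q>Q^*$.

Put $U(Q)=V(Q)-bQ/K$ and $\Gamma=qab/K-\theta$. Then $\Delta(Q)=U(Q+a)-U(Q-b)$. For $0\le Q\le N$, equation (3) becomes
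$$-\Gamma=p_s\bar p_rU(Q+a)+\bar p_sp_rU(Q-b)+p_sp_r\max\{U(Q+a),U(Q-b)\}-qU(Q).\tag{17}$$

**Step 1: An auxiliary chain.** For an integer $t\ge0$, define a chain on $\{0,\dots,t+a\}$ through a proposed state $\tilde Q$:

- From $Q\le t$, propose $Q+a$ with probability $u$ and $Q-b$ with probability $v$.
- From $Q>t$, propose $Q-b$ with probability $q$.
- With the remaining probability, propose $Q$.

The next state is $\tilde Q^+$. In stationarity, put $Y=(-\tilde Q)^+$, $L_t=\mathbb EY$ and $\pi=\Pr[Q>t]$. State $0$ is accessible from every state, so $L_t>0$ and $\pi>0$. Stationarity of $\mathbb EQ$ gives $(1-\pi)m-\pi qb+L_t=0$, that is,
$$\pi uK=m+L_t.\tag{18}$$

If $m\ne0$, let $\psi(x)=e^{-\kappa x}$ and $\nu=0$. If $m=0$, let $\psi(x)=x$ and $\nu=qab/2$. An antiderivative $\Phi$ of $\psi$ satisfies
$$u\Phi(x+a)+v\Phi(x-b)-q\Phi(x)=\nu.$$
Stationarity of $\mathbb E\Phi(Q)$ therefore gives
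$$u\,\mathbb E\Big[\mathbf 1(Q>t)\int_{Q-b}^{Q+a}\psi\Big]=\nu+\mathbb E\int_{-Y}^0\psi.$$
By (18) and the mean value theorem, this reads
$$(m+L_t)\psi(\xi)=\nu+L_t\psi(-\zeta)$$
for some $\xi\in(t+1-b,\ t+2a)$ and $\zeta\in(0,b)$. Put $x_t=\xi+\zeta$, which is positive because $L_t>0$. Solving for $L_t$ and comparing with (5), we find
$$\frac aKL_t=\ell_s(x_t),\qquad t+1-b<x_t<t+2a+b.\tag{19}$$
By (1), $U(\tilde Q)=U(\tilde Q^+)-aY/K$. Hence, in stationarity,
$$\mathbb E[U(\tilde Q)-U(Q)]=-\ell_s(x_t).\tag{20}$$

**Step 2: Comparison with (17).** Take $t=Q^*$. For $Q\le Q^*$, the conditional mean of $U(\tilde Q)-U(Q)$ equals $-\Gamma$. For $Q^*<Q\le N$, it is at least $-\Gamma$, because $U(Q-b)\ge U(Q+a)$. The same bound holds for $Q>N$, since monotonicity of $V$ and (1) give
$$U(Q-b)-U(Q)\ge U(N-b)-U(N).$$
By (20), $\Gamma\ge\ell_s(x_{Q^*})$.

If $Q^*\ge K$, also take $t=Q^*-a$. All states of this chain are at most $Q^*$, so $U(Q-b)\le U(Q+a)$ at each of them. The conditional mean is now at most $-\Gamma$, and so $\Gamma\le\ell_s(x_{Q^*-a})$.

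Together with (19), these bounds give
$$\ell_s(Q^*+2R_s+R_r)<\Gamma<\ell_s(Q^*+1-K).\tag{21}$$
For $Q^*<K$ the upper bound is infinite, so (21) holds in all cases.

The substitution $U(Q)\mapsto U(N-Q)$ exchanges the two links. It preserves (17), the boundary conventions and $\Gamma$, and it replaces $Q^*$ by $N-1-Q^*$. Therefore
$$\ell_r(N-1-Q^*+R_s+2R_r)<\Gamma<\ell_r(N-Q^*-K).\tag{22}$$

**Step 3: Location.** Let $\ell^*$ be the common value in (6). If $Q^*\ge x^*+R_s+2R_r-1$, then (21) gives $\Gamma<\ell^*$ and (22) gives $\Gamma>\ell^*$. If $Q^*\le x^*-2R_s-R_r$, then (21) gives $\Gamma>\ell^*$ and (22) gives $\Gamma<\ell^*$. Both cases are impossible. ∎
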